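# Hard Scaled Relative Graphs and the Failure of the Corona Theorem for Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stable linear system has a stable causal left inverse exactly when its hard scaled relative graph (SRG) stays away from the origin. This form of the corona theorem is the reason why linear plants with coprime factorizations can be stabilized. We show that it is false for nonlinear systems. We construct a time-invariant single-input single-output plant whose factors have finite incremental gain and a joint hard SRG in the annulus $1/4\le|z|\le16$, but which no causal controller stabilizes. For every such controller, actuator and sensor disturbances of arbitrarily small energy produce a response of infinite energy. The example has infinite memory. Versions with finite-memory factors and the same annulus force arbitrarily large closed-loop gains. In the positive direction, we prove that the corona theorem and finite-gain stabilizability do hold for strictly causal time-invariant plants whose factors have an integrable Lipschitz memory envelope.

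**Index Terms**—Scaled relative graph, corona theorem, coprime factorization, stabilizability, incremental gain.

## I. Introduction

Much of linear feedback theory rests on turning an inequality into a causal inverse. Carleson's corona theorem [1] is the model result: stable transfer functions that are never simultaneously small in the right half-plane satisfy a Bézout identity. In the time domain, a stable linear system that is bounded below, uniformly over all finite horizons, has a stable causal left inverse [2], [3]. Applied to the factors of a plant, this inverse produces a stabilizing controller. For linear time-invariant (LTI) plants, having a coprime factorization is in fact equivalent to being stabilizable [4].

Coprime factorizations were carried over to nonlinear systems in [5]–[8], among other works. Coprimeness can be expressed there either by a lower bound on the factors or by a Bézout identity. The lower bound is a property of trajectories, whereas controller design uses the identity. Output feedback is also known to be harder than state feedback for nonlinear plants [9], [10], but the classical counterexamples rely on nonlinearities that are not globally Lipschitz.

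The scaled relative graph (SRG) [11], [12] displays the incremental gain and phase of a system in the complex plane. Chen, Khong and Sepulchre [13] distinguished the *soft* SRG, built from finite-energy trajectories, from the *hard* SRG, built from truncated trajectories. They used the latter to analyze loops with unbounded components. For square LTI systems, the distance from the hard SRG to the origin is the reciprocal of the gain of the causal inverse [14]. For general systems, positivity of this distance is precisely the incremental version of the corona condition. The soft SRG decides whether a Lipschitz left inverse exists, by Kirszbraun's theorem. It is therefore natural to ask whether the hard SRG decides whether a *causal* one exists, and hence whether it certifies that an unbounded plant can be stabilized. We know of no earlier answer.

In this paper we answer both questions in the negative. *A time-invariant plant can have Lipschitz factors whose hard SRG is bounded away from the origin, and still be impossible to stabilize* (Theorem 1). The controller is allowed to be nonlinear, time-varying and discontinuous. It is asked only to keep the energy finite under small disturbances at the two inputs of the loop. We also show that the linear conclusion survives, in the finite-gain sense, when the factors have an integrable Lipschitz memory envelope (Theorem 2).

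The counterexample is a chain reaction. A pair of pulses encodes in its spacing a schedule for many smaller pairs, each of which does the same. The total energy grows fourfold with each generation. Each generated pair is reported at the output, but only after all its descendants have occurred. At any instant just one branch of the family tree is unreported, which makes the factors coprime. However, past reports do not tell the controller where the next pair will fall.

Section II fixes notation. Section III relates soft and hard SRGs to left inverses and coprime factorizations. Section IV contains the main results and compares them with hard SRG separation. Section V concludes, and the Appendix proves Theorem 2.

## II. Notation and Preliminaries

Signals are defined on $[0,\infty)$ and extended by zero to negative times. We write $\|x\|$, $\|x\|_T$ and $\|x\|_J$ for the $\mathcal L_2$ norms over $[0,\infty)$, over $[0,T]$ and over a set $J$. The space $\mathcal L_{2e}$ consists of the signals with $\|x\|_T<\infty$ for all $T$. The symbol $\Delta$ denotes the difference between two trajectories.

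A *system* is a causal map between $\mathcal L_{2e}$ spaces. It is *bounded* if $\|\boldsymbol Gw\|\le\gamma\|w\|$ for some $\gamma$ and all $w\in\mathcal L_2$. It is *stable* if $\boldsymbol G0=0$ and

$$\|\boldsymbol Gw-\boldsymbol Gw'\|_T\le\gamma\|w-w'\|_T\quad\text{for all }w,w',T.$$

The least such $\gamma$ is the incremental gain $\|\boldsymbol G\|_{\mathrm I}$. A system has *unit delay* if, for every $T\ge0$, its output on $[0,T+1]$ is determined by its input on $[0,T]$.

The feedback system $\boldsymbol P\,\#\,\boldsymbol C$ is given by

$$u_1=d_1+y_2,\qquad u_2=d_2+y_1,\qquad y_1=\boldsymbol Pu_1,\qquad y_2=\boldsymbol Cu_2. \tag{1}$$

It is *well-posed* if every $d=(d_1,d_2)\in\mathcal L_{2e}$ yields a unique $u=(u_1,u_2)\in\mathcal L_{2e}$ that depends causally on $d$. It is *bounded* if the map $d\mapsto u$ is also bounded. If $\boldsymbol P$ has unit delay, then (1) can be solved on one unit interval after another. The loop is then well-posed for every causal $\boldsymbol C$.

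## III. Soft and Hard Inner Radii

### A. SRGs and Left Inverses

Following [13], the hard SRG of $\boldsymbol G:w\mapsto z$, denoted $\mathrm{SRG}_e(\boldsymbol G)$, is the set of numbers

$$\frac{\|\Delta z\|_T}{\|\Delta w\|_T}\,e^{\pm\mathrm i\theta_T},\qquad T>0,\quad \|\Delta w\|_T\neq0,$$

where $\theta_T$ is the angle between the truncated increments. The input is padded with zeros if the output has more components. We include the point $0$ when $\|\Delta z\|_T=0$. The soft SRG is defined in the same way from trajectories in $\mathcal L_2$, without truncation.

Let $r(\boldsymbol G)$ and $r_e(\boldsymbol G)$ be the distances from the origin to the soft and the hard SRG. We call them the *soft* and *hard inner radii*. Thus $r_e(\boldsymbol G)$ is the largest $c$ such that

$$\|\Delta z\|_T\ge c\,\|\Delta w\|_T\quad\text{for all pairs of trajectories and all }T. \tag{2}$$

**Proposition 1.** Let $\boldsymbol G$ be stable.

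1. There is a Lipschitz map $\boldsymbol L$ between the $\mathcal L_2$ spaces with $\boldsymbol{LG}=\boldsymbol I$ if and only if $r(\boldsymbol G)>0$.
2. If there is a stable causal $\boldsymbol L$ with $\boldsymbol{LG}=\boldsymbol I$, then $r_e(\boldsymbol G)\ge1/\|\boldsymbol L\|_{\mathrm I}$.

*Proof:* Both lower bounds follow by applying $\boldsymbol L$ to two outputs of $\boldsymbol G$. If $r(\boldsymbol G)>0$, then $\boldsymbol Gw\mapsto w$ is Lipschitz on $\boldsymbol G(\mathcal L_2)$. By Kirszbraun's theorem [15], a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space. ∎

For linear systems, the converse of the second statement is the corona theorem of [2], [3]. Table I shows the resulting picture.

**Table I.** Does a positive inner radius give a left inverse?

| | Soft radius, Lipschitz inverse | Hard radius, stable causal inverse |
|---|---|---|
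| Linear systems | Yes | Yes [2], [3] |
| Nonlinear systems | Yes [15] | No (Theorem 1) |

### B. Coprime Factorizations

**Definition 1.** A *coprime factorization* of $\boldsymbol P$ is a pair of stable systems $\boldsymbol D,\boldsymbol N$ such that $\boldsymbol D$ has a causal inverse on $\mathcal L_{2e}$, $\boldsymbol P=\boldsymbol{ND}^{-1}$, and the system $\boldsymbol Gw=(\boldsymbol Dw,\boldsymbol Nw)$ satisfies $r_e(\boldsymbol G)>0$.

We use denominators of the form $\boldsymbol D=\boldsymbol I-\boldsymbol\Phi$. The plant $u_1\mapsto y_1$ is then

$$w=u_1+\boldsymbol\Phi w,\qquad y_1=\boldsymbol Nw. \tag{3}$$

Stability of the factors says that the state feedback $-\boldsymbol\Phi w$ stabilizes the plant incrementally. Coprimeness says that input and output determine the internal signal $w$ with finite incremental gain on every horizon. A left inverse joins these two properties in the usual way. If $\boldsymbol{LG}=\boldsymbol I$, then $\boldsymbol H=\boldsymbol{\Phi L}$ satisfies $\boldsymbol{HG}=\boldsymbol\Phi$, and the following standard argument applies.

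**Lemma 1.** Let $\boldsymbol\Phi,\boldsymbol N,\boldsymbol H$ be stable with $\boldsymbol{HG}=\boldsymbol\Phi$. Suppose that

$$y_2=-\boldsymbol H(y_2,u_2) \tag{4}$$

defines a causal controller whose loop with (3) is well-posed. Then the loop is bounded.

*Proof:* By (1), (3) and (4),

$$w=d_1+\boldsymbol H(u_1,y_1)-\boldsymbol H(u_1-d_1,\,y_1+d_2).$$

Hence $\|w\|_T\le(1+\|\boldsymbol H\|_{\mathrm I})\|d\|_T$. Finally, $(u_1,u_2)=\boldsymbol Gw+(0,d_2)$. ∎

## IV. Coprimeness and Stabilizability

**Theorem 1 (Failure of the corona theorem).** There are stable, time-invariant, single-input single-output systems $\boldsymbol\Phi,\boldsymbol N$ with unit delay such that $\boldsymbol D=\boldsymbol I-\boldsymbol\Phi$, $\boldsymbol G=(\boldsymbol D,\boldsymbol N)$ and $\boldsymbol P=\boldsymbol{ND}^{-1}$ have the following properties.

(i) $\mathrm{SRG}_e(\boldsymbol G)\subset\{z:\ 1/4\le|z|\le16\}$. In particular, the factorization is coprime.

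(ii) For every causal $\boldsymbol C:\mathcal L_{2e}\to\mathcal L_{2e}$ and every $\varepsilon>0$, there is $d=(d_1,d_2)$ with $\|d\|<\varepsilon$ for which the solution $u$ of (1) is not in $\mathcal L_2$.

(iii) $\boldsymbol G$ has no stable causal left inverse.

The next three subsections give the construction and the proof.

### A. Construction of the Plant

We first work with real sequences on $\mathbb Z$ that vanish at negative times. Intervals are intervals of integers and norms are $\ell_2$ norms.

**Levels.** Put

$$q=2^{14},\qquad a_j=64^{-j},\qquad M_j=2^{26j}\qquad(j\ge1).$$

We call $j$ a *level*. Split the levels into the groups $\{r,\dots,8r-1\}$ with $r=1,8,64,\dots$. In each group, $r$ is the *root level* and $8r-1$ is the *leaf level*.

**Plans.** A leaf level has one plan, which has no entries. A plan of any other level $j$ has $q$ *slots*. The $i$th slot is either empty or holds a pair $(m,k')$, where

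$$(i-1)M_{j+1}<m\le iM_{j+1}$$

and $k'$ is a plan of level $j+1$. Each level has finitely many plans. We identify them with the integers $1,\dots,K_j$.

**Time scales.** Go through the groups in increasing order, and through each group from its leaf level to its root level. A level is *earlier* than another if it comes first in this order. At level $j$, choose an integer $W_j$ and put $S_j=4^{j+5}W_j$. Take $W_j$ so large that:

- $W_j\ge2K_j$, and $W_j\ge S_i$ for every earlier level $i$;
- $W_j\ge(qM_{j+1}+1)S_{j+1}$, unless $j$ is a leaf level;
- there are sequences $\rho_{j,1},\dots,\rho_{j,K_j}$, equal to $\pm W_j^{-1/2}$ on $[1,W_j]$ and zero elsewhere, with

$$|\langle\rho_{j,k},\rho_{j,k'}(\cdot-\tau)\rangle|\le\tfrac14\quad\text{unless }k=k'\text{ and }\tau=0. \tag{5}$$

The last condition holds for all large $W_j$. Indeed, with independent random signs, each inner product in (5) is $W_j^{-1}$ times a sum of at most $W_j$ independent signs. By Hoeffding's inequality, (5) fails with probability at most $4K_j^2W_je^{-W_j/32}$.

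**Nodes.** A *node* is a triple $v=(j,k,t)$ consisting of a level, a plan of that level and a time. It has

- two *pulse times*, $t-k$ and $t$;
- a *window* $[t-W_j,t]$, a *zone* $[t-2W_j,t+W_j]$ and a *life* $[t-2W_j,t+3W_j]$;
- a *report* $\rho_v=\rho_{j,k}(\cdot-t-2W_j)$, supported in $(t+2W_j,t+3W_j]$;
- a *child* $(j+1,\,k',\,t+W_j+mS_{j+1})$ for each pair $(m,k')$ in the plan $k$.

The choice of time scales ensures that

$$\text{the children of }v\text{ have disjoint lives, all contained in }(t+W_j,\,t+2W_j]. \tag{6}$$

**The factors.** Let $\sigma_j(x)=a_j/4-|x-a_j|$. For $v=(j,k,t)$, define

$$f_v(w)=\Big[\min\big\{\sigma_j(w(t-k)),\ \sigma_j(w(t)),\ \min_s\,(-\sigma_j(w(s)))\big\}\Big]_+,$$

where $s$ ranges over the window of $v$ without its pulse times. Thus $f_v$ detects two samples near $a_j$ at spacing $k$, with no other such sample in the window. Put

$$e_v(w)=\frac1{16}\sum_{v':\ v\text{ is a child of }v'}f_{v'}(w),$$

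$$(\boldsymbol\Phi w)(s)=\max\{e_v(w):\ s\text{ is a pulse time of }v\},\qquad \boldsymbol Nw=\sum_ve_v(w)\,\rho_v. \tag{7}$$

The function $f_v$ vanishes identically if $t<0$, and $W_j\to\infty$. By (6), only finitely many nodes therefore contribute to (7) up to any given time. Moreover, the values at time $s$ are continuous functions of $w(0),\dots,w(s-1)$. Both maps fix $0$ and commute with the shift.

To obtain continuous-time systems, apply (7) separately to each sequence $t\mapsto w(\alpha+t)$, $\alpha\in[0,1)$. We call these sequences the *fibers* of $w$. The output at a real time $s$ is then a fixed function of $w(s-1),w(s-2),\dots$. Hence $\boldsymbol\Phi$ and $\boldsymbol N$ are time-invariant and have unit delay. It follows that $\boldsymbol D$ has a causal inverse on $\mathcal L_{2e}$ and that $\boldsymbol P$ has unit delay.

### B. The Hard SRG of the Factors

Call a set of nodes *sparse* if, for each $j$, the times of its distinct nodes of level $j$ are at least $S_j$ apart.

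**Lemma 2.** Fix a sequence $w$. Distinct nodes of the same level with $f_v(w)>0$ have disjoint windows. Each sum $e_v(w)$ has at most one positive term, and $\{v:e_v(w)>0\}$ is sparse.

*Proof:* If $f_v(w)>0$, then within the window of $v$ the function $\sigma_j(w(\cdot))$ is positive exactly at the two pulse times. Suppose that $(j,k,t)$ and $(j,k',t')$ both have this property, with $t\le t'\le t+W_j$. If $t=t'$, then $k=k'$. Otherwise $t$ must be the pulse time $t'-k'$. Since $W_j\ge2K_j$, the time $t-k$ is then a third positive time in the window of $(j,k',t')$, which is impossible.

The times of such nodes thus differ by more than $W_j$. Their children lie in the disjoint intervals (6), at least $S_{j+1}$ from the ends of these intervals and from one another. This proves the remaining claims. ∎

**Lemma 3.** If $c=(c_v)$ is finitely supported in the union of two sparse sets, then

$$\tfrac23\|c\|\le\Big\|\sum_vc_v\rho_v\Big\|\le\tfrac54\|c\|.$$

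*Proof:* Consider only the nodes in the support of $c$. Let $c^j$ and $x_j$ be the parts of $c$ and of $\sum c_v\rho_v$ that belong to level $j$. Each report overlaps at most one other report of its level. By (5),

$$\tfrac34\|c^j\|^2\le\|x_j\|^2\le\tfrac54\|c^j\|^2.$$

Say that a level *covers* the times in the supports of its reports. Let $I$ be the support of a report of level $j$. An earlier level $i$ has at most $6W_j/S_i$ reports meeting $I$. It therefore covers at most a fraction $6\cdot4^{-i-5}$ of $I$.

A time covered by at least $m\ge1$ earlier levels is covered by an earlier level $i\ge m$. Such times form at most a fraction

$$\sum_{i\ge m}6\cdot4^{-i-5}=2^{-2m-7}$$

of $I$. Reports have constant modulus on their supports, and at most two reports of level $j$ overlap. Hence the energy of $x_j$ at these times is at most $2^{-2m-6}\|c^j\|^2$.

Let $A_{j,m}$ be the set of times covered by level $j$ and by exactly $m$ earlier levels. For fixed $m$, these sets are disjoint. The sequences $X_m=\sum_jx_j1_{A_{j,m}}$ thus satisfy

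$$(\tfrac34-2^{-8})\|c\|^2\le\|X_0\|^2\le\tfrac54\|c\|^2,\qquad \|X_m\|\le2^{-m-3}\|c\|\quad(m\ge1).$$

Since $\sum_vc_v\rho_v=\sum_{m\ge0}X_m$, the triangle inequality completes the proof. ∎

*Proof of Theorem 1(i):* It suffices to prove the bounds for sequences, because their squares can be integrated over the fibers.

Fix $w,w'$ and a horizon $T$. Call $v=(j,k,t)$ *reported* if $t+3W_j\le T$, and *pending* if $t-k\le T<t+3W_j$. No other nodes contribute to (7) up to time $T$. Let $e^{\rm r}$ and $e^{\rm p}$ be the vectors of the $e_v$ over these two classes, and put $e=(e^{\rm r},e^{\rm p})$. We claim that

$$\|\Delta e\|\le8\|\Delta w\|_T,\qquad \|\Delta e^{\rm p}\|\le\tfrac1{16}\|\Delta w\|_T. \tag{8}$$

Along the segment $w'+\lambda\Delta w$, $0\le\lambda\le1$, the finitely many relevant functions $f_v$ are piecewise linear in $\lambda$. Differentiate away from all breakpoints. If $f_v=0$, then $\dot f_v=0$. If $f_v>0$, then $|\dot f_v|=|\Delta w(s)|$ for a time $s\le T$ at which the minimum defining $f_v$ is attained. Since $f_v\le a_j/4$, the sample at that time lies in $[a_j/2,3a_j/2]$.

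These amplitude ranges are disjoint for different levels. Within one level, the windows are disjoint by Lemma 2. Distinct nodes therefore use distinct times $s$, and

$$\sum_v\dot f_v^{\,2}\le\|\Delta w\|_T^2.$$

Each $e_v$ has at most one positive term, and each node has at most $q$ children. Hence $\|\dot e\|\le(\sqrt q/16)\|\Delta w\|_T=8\|\Delta w\|_T$. The times of the pending nodes of level $j$ lie in an interval of length less than $S_j$. Each node thus has at most *one* pending child, so $\|\dot e^{\rm p}\|\le\|\Delta w\|_T/16$. Integration proves (8).

Each node has two pulse times, so (7) gives $\|\Delta\boldsymbol\Phi w\|_T\le\sqrt2\|\Delta e\|$. Lemmas 2 and 3 give $\|\Delta\boldsymbol Nw\|_T\le\frac54\|\Delta e\|$. Consequently,

$$\|\boldsymbol\Phi\|_{\mathrm I}\le8\sqrt2,\qquad \|\boldsymbol N\|_{\mathrm I}\le10,\qquad \|\boldsymbol G\|_{\mathrm I}\le\sqrt{(1+8\sqrt2)^2+100}<16. \tag{9}$$

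The reports of reported nodes end by time $T$. Applying Lemma 3 to the two classes separately yields

$$\tfrac23\|\Delta e^{\rm r}\|\le\|\Delta\boldsymbol Nw\|_T+\tfrac54\|\Delta e^{\rm p}\|.$$

From $w=\boldsymbol Dw+\boldsymbol\Phi w$ and (8), we obtain

$$\begin{aligned}
\|\Delta w\|_T&\le\|\Delta\boldsymbol Dw\|_T+\sqrt2\big(\|\Delta e^{\rm r}\|+\|\Delta e^{\rm p}\|\big)\\
&\le\|\Delta\boldsymbol Dw\|_T+\tfrac3{\sqrt2}\|\Delta\boldsymbol Nw\|_T+\tfrac{23\sqrt2}{128}\|\Delta w\|_T\\
&\le\sqrt{11/2}\,\|\Delta\boldsymbol Gw\|_T+\tfrac13\|\Delta w\|_T.
\end{aligned}$$

Thus (2) holds with $c=1/4$. ∎

### C. Failure of Every Controller

We now return to continuous time. A sequence is identified with the corresponding step function. An integer interval $J$ is identified with $J+[0,1)$.

*Proof of Theorem 1(ii):* Fix $\boldsymbol C$ and a root level $r_0$. Put $\delta=\sqrt2\,a_{r_0}$.

For $\eta\in\mathcal L_{2e}$, let $\tilde w$ be the internal signal of the loop with $d=(0,\eta)$. It depends causally on $\eta$ and satisfies

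$$\boldsymbol D\tilde w=\boldsymbol C(\boldsymbol N\tilde w+\eta). \tag{10}$$

Put $E(J)=\|\tilde w\|_J^2+\|\boldsymbol\Phi\tilde w\|_J^2$. Call a zone $J$ of level $j$ *quiet* if $E(J)\le1/M_j$. A zone depends only on the level and time of a node, and not on its plan.

*Step 1: Growing trees in quiet zones.* Start with $\eta=0$. We choose the time of a node first, and determine its plan only after all its descendants have been chosen. To *complete* a node of level $j$ placed at time $t$, treat its slots in order, as follows.

- Solve (10) with the current $\eta$. Examine the zones of the $M_{j+1}$ child times that the slot allows.
- If one of these zones is quiet, place a child at that time and complete the child.
- Otherwise, leave the slot empty.

These choices determine the plan of the node $v$. If $v$ is not a root, now add $a_j\rho_v$ to $\eta$.

For $r=r_0,8r_0,64r_0,\dots$ in turn, place a root of level $r$ and complete it. Choose its time so that its zone is quiet and its life begins after time $0$ and after the lives of all previous roots. If there is no such time, stop.

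By (6), every report added after a zone is selected starts after that zone ends. Similarly, every report added after a slot is left empty starts after all the candidate zones of that slot. The final signal $\eta$ is a locally finite sum. By causality, the selected zones remain quiet for this final $\eta$, and the candidate zones of empty slots remain nonquiet.

From now on, $\tilde w$ and $E$ refer to the final $\eta$. Let $Z$ be the union of the selected zones, which are pairwise disjoint. At most $q^j$ nodes of level $j$ were selected, so

$$E(Z)\le\sum_{j\ge r_0}\frac{q^j}{M_j}=\sum_{j\ge r_0}a_j^2\le\delta^2. \tag{11}$$

*Step 2: The trees are trajectories of the plant.* Let $p$ equal $a_j$ at the pulse times of each selected node of level $j$, and zero elsewhere. Let $p_0$ be the part of $p$ that belongs to the roots. Then $\|p_0\|\le2\delta$.

Any window of level $j$ that contains a pulse of a selected node of level $j$ lies within the zone of that node. It follows that $f_v(p)=a_j/4$ for the selected nodes, and $f_v(p)=0$ for all others. Therefore $e_v(p)=a_j$ for the selected nonroot nodes, and $e_v(p)=0$ otherwise. Hence

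$$\boldsymbol Dp=p_0,\qquad \boldsymbol Np=\eta. \tag{12}$$

*Step 3: Superposition.* Let $w^\circ$ equal $\tilde w$ outside $Z$ and zero on $Z$. Put $w=w^\circ+p$. On every fiber and for every node $v$ of level $j$,

$$f_v(w)=f_v(w^\circ)+f_v(p). \tag{13}$$

To see this, suppose first that the window of $v$ contains a selected pulse of level $j$. The window then lies in $Z$, where $w=p$ and $w^\circ=0$, so (13) holds.

Otherwise $f_v(p)=0$. Within the window, $w$ and $w^\circ$ differ only at times where they equal $a_i$ and $0$, for some $i\ne j$. Both values satisfy $\sigma_j\le-a_j/4$. If such a time is a pulse time of $v$, then $f_v(w)=f_v(w^\circ)=0$. At any other time, neither value affects the minimum that defines $f_v$. This proves (13).

The functions $e_v$ therefore add as well. By (7) and (12),

$$\boldsymbol Nw=\boldsymbol Nw^\circ+\eta,\qquad 0\le\xi:=\boldsymbol\Phi w^\circ+\boldsymbol\Phi p-\boldsymbol\Phi w\le1_Z\,\boldsymbol\Phi w^\circ.$$

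Define the disturbances

$$\begin{aligned}
d_1&=\boldsymbol Dw-\boldsymbol D\tilde w=(\boldsymbol Dw^\circ-\boldsymbol D\tilde w)+p_0+\xi,\\
d_2&=\boldsymbol N\tilde w+\eta-\boldsymbol Nw=\boldsymbol N\tilde w-\boldsymbol Nw^\circ.
\end{aligned}$$

By (10), the unique solution of (1) for this $d$ is

$$u_1=\boldsymbol Dw,\qquad y_1=\boldsymbol Nw,\qquad u_2=\boldsymbol N\tilde w+\eta,\qquad y_2=\boldsymbol D\tilde w.$$

Inequalities (9) and (11) give $\|w^\circ-\tilde w\|\le\delta$ and

$$\|\xi\|\le\|\boldsymbol\Phi\tilde w\|_Z+8\sqrt2\,\delta\le13\delta.$$

Thus $\|d_1\|\le28\delta$ and $\|d_2\|\le10\delta$, so

$$\|d\|\le30\delta. \tag{14}$$

This is less than $\varepsilon$ if $r_0$ is large.

*Step 4: The response has infinite energy.* Suppose that $u\in\mathcal L_2$. Then $\boldsymbol Gw\in\mathcal L_2$, and part (i) gives $w\in\mathcal L_2$. The signals $w^\circ$ and $p$ have disjoint supports, so both lie in $\mathcal L_2$. By (9) and (11), $E([0,\infty))<\infty$.

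All sufficiently late zones of a given level are therefore quiet, so Step 1 did not stop. Each empty slot contributes more than $1$ to $E$, within the life of its root. Since the lives of the roots are disjoint, all but finitely many trees have no empty slot. The leaves of such a tree, with root level $r$, contribute

$$2\,q^{7r-1}a_{8r-1}^2=2^{2r-1}\ge2 \tag{15}$$

to $\|p\|^2$. This contradicts $p\in\mathcal L_2$. ∎

*Proof of Theorem 1(iii):* Suppose that $\boldsymbol L$ is a stable causal left inverse. Then $\boldsymbol H=\boldsymbol{\Phi L}$ is stable and has unit delay, so (4) defines a causal controller. By Lemma 1 the loop is bounded, contradicting (ii). ∎

The adaptive choice in Step 1 is in the spirit of the mistake trees of online learning [16]. Here one fixed time-invariant Lipschitz system must generate all the trees, while satisfying (2) for every pair of inputs.

The obstruction is already visible, quantitatively, with finite memory.

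**Corollary 1.** For every $\gamma>0$, there are time-invariant single-input single-output systems $\boldsymbol\Phi,\boldsymbol N$ with finite memory and unit delay that satisfy Theorem 1(i), and for which no causal controller achieves $\|u\|\le\gamma\|d\|$ for all $d\in\mathcal L_2$.

*Proof:* Keep only the group with root level $r_0$ in (7). The estimates (2) and (9) are unchanged. If a controller achieves the bound, then $\tilde w=0$ when $\eta=0$, so the root can be placed. Carry out Steps 1–3 for this one tree.

If no slot is empty, then $\|w\|\ge\sqrt2$ by (15). Otherwise $1<E([0,\infty))\le129\|\tilde w\|^2$, and so $\|w\|\ge1/12-\delta$. In both cases,

$$\|u\|\ge\tfrac14\big(\tfrac1{12}-\delta\big)-10\delta.$$

For large $r_0$, this and (14) contradict the assumed bound. ∎

### D. A Corona Theorem for Integrable Memory

Write $w^t(\tau)=w(t-\tau)$, $\tau>0$, for the *history* of $w$ at time $t$. Histories are compactly supported $\mathcal L_2$ functions. Consider systems on $\mathbb R^n$-valued signals of the form

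$$(\boldsymbol\Phi w)(t)=\varphi(w^t),\qquad(\boldsymbol Nw)(t)=\nu(w^t),$$

where $\varphi(0)=\nu(0)=0$ and

$$|\varphi(x)-\varphi(x')|+|\nu(x)-\nu(x')|\le\int_0^\infty h(\tau)\,|x(\tau)-x'(\tau)|\,d\tau. \tag{16}$$

**Theorem 2 (Integrable memory).** Suppose that (16) holds with a nonincreasing integrable envelope $h:[0,\infty)\to[0,\infty)$. Let $\boldsymbol G=(\boldsymbol I-\boldsymbol\Phi,\boldsymbol N)$. Then $\boldsymbol G$ has a stable causal left inverse if and only if $r_e(\boldsymbol G)>0$. In that case, a time-invariant causal controller makes the loop with (3) well-posed and bounded.

*Proof:* See the Appendix. ∎

For example, let $\dot x=F(x,w)$ with $x(0)=0$ and $F(0,0)=0$. Suppose that $F$ is globally Lipschitz and that

$$\langle x-x',F(x,w)-F(x',w)\rangle\le-\lambda|x-x'|^2$$

for some $\lambda>0$. If $\boldsymbol\Phi w$ and $\boldsymbol Nw$ are Lipschitz functions of $x$ that vanish at $0$, then (16) holds with an exponential $h$.

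### E. Relations with Hard SRG Separation

The hard separation theorem [13, Th. 1] concerns a well-posed loop with stable $\boldsymbol P$ and $d_2=0$. It concludes incremental stability from a positive distance between $\mathrm{SRG}_e(\boldsymbol P)$ and the inverse hard SRG of $\boldsymbol C$. The later homotopy theorem for unbounded systems [17] starts from a stable nominal loop. In both cases a causal inverse is assumed to exist, and the SRG bounds its gain. Theorem 1 is consistent with these results, since it concerns the existence of an inverse.

The well-posedness assumption in [13, Th. 1] cannot be dropped either, even for stable linear components. This is a short consequence of the similarity theory of nests [18], [19].

**Proposition 2.** There is a stable linear periodic system $\boldsymbol P$ on $\mathbb R^2$-valued signals whose hard SRG lies in $\{3/4\le|z|\le5/4\}$ and for which $\boldsymbol P\,\#\,2\boldsymbol I$ has no solution for some $d=(d_1,0)\in\mathcal L_2$.

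The inverse hard SRG of $2\boldsymbol I$ is $\{1/2\}$, so the separation condition holds in this example.

*Proof:* Identify $\mathbb R^2$ with $\mathbb C$. The similarity theorem [19] states that a dimension-preserving order isomorphism between nests in separable complex Hilbert spaces is implemented by an invertible operator arbitrarily close to a unitary one.

Apply it to the subspaces of functions supported in $[t,1]$, $0\le t\le1$. We obtain

$$V:\mathcal L_2([0,1];\mathbb C^2)\to\mathcal L_2([0,1];\mathbb C)$$

such that $V$ and $V^{-1}$ are causal, $\|V\|\le5/4$ and $\|V^{-1}\|\le4/3$. Put $Ax=V(x,0)$, and let $\boldsymbol P$ act as $A$ on each unit interval. Its hard SRG lies in the stated annulus.

Write $V^{-1}=(B,B')$, so that $BA=I$ and $B'A=0$. Then $I-2A=-2(I-B/2)A$. The nonzero operator $B'(I-B/2)^{-1}$ therefore annihilates the range of $I-2A$. Hence the loop equation $(I-2A)u_1=d_1$ on $[0,1]$ is not always solvable. ∎

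## V. Conclusion and Future Work

For nonlinear time-invariant systems, a hard SRG bounded away from the origin does not guarantee a stable causal left inverse. Likewise, a coprime factorization with finite incremental gains does not guarantee stabilizability against disturbances at both inputs. An integrable Lipschitz memory envelope restores the left inverse and finite-gain stabilizability.

Three questions remain open. The annulus in Theorem 1 was not optimized, and we do not know whether it can be arbitrarily thin. Our destabilizing disturbances use both inputs, so the case $d_2=0$ is not settled. Finally, Theorem 2 yields a bounded loop, and further conditions may be needed to make that loop incrementally stable.

## Appendix

*Proof of Theorem 2:* By (16) and Young's inequality, $\boldsymbol G$ is stable. Necessity follows from Proposition 1. Assume that $c=r_e(\boldsymbol G)>0$.

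We use the following Volterra principle. If a system $\boldsymbol F$ satisfies $|\Delta\boldsymbol Fx(t)|\le b\|\Delta x\|_t$, then $x=\boldsymbol Fx$ has a unique solution in $\mathcal L_{2e}$, obtained by Picard iteration. The solution depends causally on any signal that enters $\boldsymbol F$ causally. Since $h\in\mathcal L_2$, it follows that $\boldsymbol I-\boldsymbol\Phi$ has a causal inverse.

*Step 1: Localizing (2).* We adapt the averaging over cutoffs used for localized linear operators; see [20]. Fix $w,w'$, a time $t$ and a block length $\ell>0$. For integers $b\ge0$, put

$$I_b=(t-(b+1)\ell,\,t-b\ell],\qquad x_b=\|\Delta w\|_{I_b},\qquad z_b=\|\Delta\boldsymbol Gw\|_{I_b}.$$

For $s\in I_1$, let $w''$ equal $w'$ up to time $s$ and $w$ afterwards. Applying (2) to $w''$ and $w'$ gives

$$c\,x_0\le\|\boldsymbol Gw''-\boldsymbol Gw'\|_{(s,t]}\le z_0+z_1+\|\boldsymbol Gw''-\boldsymbol Gw\|_{(s,t]}.$$

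By (16) and Minkowski's inequality, the last term is at most

$$\int_0^\infty h(\tau)\,\|\Delta w\|_{(s-\tau,\ \min\{s,\,t-\tau\}]}\,d\tau.$$

Average over $s\in I_1$. For $\tau\le\ell$, the average of the norm in the integrand is at most $\sqrt{\tau/\ell}\,(x_1+x_2)$. For $\tau>\ell$, the interval lies in $I_b\cup I_{b+1}\cup I_{b+2}$, where $b=\lfloor\tau/\ell\rfloor\ge1$. Hence

$$x_0\le\frac{z_0+z_1}{c}+\sum_{b\ge1}\beta_bx_b,\qquad \sum_{b\ge1}\beta_b\le\frac3c\int_0^\infty h(\tau)\min\{1,\sqrt{\tau/\ell}\}\,d\tau. \tag{17}$$

The coefficients $\beta_b\ge0$ do not depend on $w,w',t$. By dominated convergence, we can fix $\ell$ so that $\sum\beta_b\le1/2$.

Inequality (17) also holds with all indices shifted by any $a\ge0$, and only finitely many $x_b$ are nonzero. Repeated substitution gives

$$x_a\le\sum_{b\ge0}g_bz_{a+b},\qquad g_b\ge0,\qquad\sum_bg_b\le4/c.$$

By (16), $|\Delta\boldsymbol\Phi w(t)|\le\sqrt\ell\sum_ah(a\ell)x_a$, and $\sum_ah(a\ell)<\infty$. There is thus a fixed summable sequence $\omega_b\ge0$ such that

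$$|\Delta\boldsymbol\Phi w(t)|\le\|(\Delta\boldsymbol Gw)^t\|_\omega,\qquad \|\zeta\|_\omega:=\sum_{b\ge0}\omega_b\|\zeta\|_{[b\ell,(b+1)\ell)}. \tag{18}$$

*Step 2: The left inverse.* By time invariance, any two histories of $w$ can be realized at a common time. Thus (18) shows that $(\boldsymbol Gw)^t\mapsto\varphi(w^t)$ is well defined and $1$-Lipschitz for the seminorm $\|\cdot\|_\omega$. Extend each coordinate by McShane's formula [21]:

$$\psi_i(\zeta)=\inf_{w,t}\big\{\varphi_i(w^t)+\|\zeta-(\boldsymbol Gw)^t\|_\omega\big\}.$$

Define $(\boldsymbol Hz)(t)=\psi(z^t)$ and $\Omega=\sum_b\omega_b$. The system $\boldsymbol H$ is causal and time-invariant. It satisfies $\boldsymbol{HG}=\boldsymbol\Phi$ and

$$|\Delta\boldsymbol Hz(t)|\le\sqrt n\,\Omega\,\|\Delta z\|_t,\qquad \|\boldsymbol H\|_{\mathrm I}\le\sqrt{n\ell}\,\Omega. \tag{19}$$

Therefore $\boldsymbol L(u_1,y_1)=u_1+\boldsymbol H(u_1,y_1)$ is a stable causal left inverse of $\boldsymbol G$.

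*Step 3: The controller.* By (19) and the Volterra principle, (4) defines a time-invariant causal controller. The loop equations are equivalent to

$$y_2=-\boldsymbol H(y_2,\boldsymbol Nw+d_2),\qquad w=d_1-\boldsymbol H(y_2,\boldsymbol Nw+d_2)+\boldsymbol\Phi w.$$

The same principle applies to the pair $(y_2,w)$, so the loop is well-posed. It is bounded by Lemma 1. ∎
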